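# Half and No More: Sparsifying Submodular Facility Location under Any Packing Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Large facility location problems are commonly solved by first discarding most of the benefit matrix. The guarantees for nearest-neighbor sparsification assume a cardinality constraint, and they fail once facilities have costs or quotas. We determine what near-linear sparsification can achieve under general constraints. For every packing polytope over $n$ facilities and every nonnegative benefit matrix, we keep $\tilde O(n)$ entries, found by nearest-neighbor search. From these entries alone we compute a $(1/2-\epsilon)$-approximate fractional solution in polynomial time. It rounds with no loss for matroids and with negligible loss for knapsacks with small items. The factor of a half is optimal: already for one such knapsack, any algorithm that reads the rows once and achieves $1/2+\epsilon$ must retain $n^{1+\Omega_\epsilon(1)}$ bits, whatever its running time.

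## 1 Introduction

The submodular facility location (SFL) function scores a set of facilities by letting each of $m$ clients collect the benefit of its best facility in the set. It is a standard objective in summarization and monitoring [1, 2]. These applications often ask for more than a bound on the number of facilities: sensors have prices, sentences have lengths, and summaries have category quotas.

When the whole benefit matrix is available, such constraints do not change the achievable ratio. It is $1-1/e$ for a cardinality, knapsack or matroid constraint [3, 4, 5], and doing better is NP-hard [6].

The matrix, however, has quadratic size. Wei, Iyer and Bilmes [7] proposed keeping the $t$ largest entries of each row. For selecting $k$ of $n$ facilities, Lindgren, Wu and Dimakis [8] proved that $t=\tilde O(n/k)$ preserves half of the optimum, and they later replaced the half by $1-\epsilon$ [9]. For maximum coverage, where benefits are 0 or 1, sampling rows as well gives $1-\epsilon$ from $\tilde O(n)$ entries in one pass [10, 11].

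These results use the cardinality constraint in an essential way. Methods that work for all constraints keep whole rows [12, 13, 14], and so can keep $\Omega(n^2)$ entries. Approximating the function closely on every set does require $\Omega(n^2)$ bits, by the argument of [15]; see also [16].

In this paper we show that $\tilde O(n)$ entries give ratio $1/2-\epsilon$ under every packing polytope, and that no summary of near-linear size does better. The half, which was slack in the analysis of [8], is thus the true limit for general constraints. The loss comes from sparsifying *before* optimizing. If the optimizer may make a near-linear number of further neighbor queries, it recovers $1-1/e-\epsilon$.

We use several existing ideas.

- A small set $\Gamma$ takes care of clients with many good facilities, as in [8], and the remaining clients are sampled, as in [10].
- Our sampling rates come from the point of the polytope that maximizes the product of its coordinates. Its duality property is classical [17].
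- Our optimizer combines Vetta's equilibrium argument [18] with optimistic regularized online learning [19].
- The constant-size gadget in our lower bound is of the kind used for online and streaming submodular maximization in [20, 21]. The bound in [21] limits how many *facilities* can be remembered. Here all facilities are known in advance, and the memory required is superlinear in their number.

## 2 Problem Formulation and Background

Let $|V|=n\ge2$ and $|I|=m$, and let $C\in\mathbb R_{\ge0}^{I\times V}$ be nonzero. Set $F(\emptyset)=0$ and $F(A)=\sum_{i\in I}\max_{j\in A}C_{ij}$.

A *packing polytope* is a down-closed polytope $P\subseteq[0,1]^V$ that contains every standard basis vector. We assume that linear functions can be maximized over $P$ in polynomial time.

**Constrained SFL Problem.** Given $C$ and $P$, maximize $F(A)$ subject to $\mathbf 1_A\in P$. We call the optimal value $\mathrm{OPT}$.

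It is convenient to view $F$ as a coverage function. Give $\Omega=I\times[0,\infty)$ the product of counting and Lebesgue measure. For $\omega=(i,\theta)$, let $S=S(\omega)=\{j:C_{ij}>\theta\}$. Then $F(A)$ is the measure of $\{\omega:S\cap A\neq\emptyset\}$. Writing $x(S)=\sum_{j\in S}x_j$, define
$$f(x)=\int_\Omega\big(1-e^{-x(S)}\big),\qquad U(x)=\int_\Omega\min\{1,x(S)\},\qquad \mathrm{LP}=\max_{x\in P}U(x).$$
Both functions are concave, $f\le U$, and $\mathrm{OPT}\le\mathrm{LP}$.

Let $R(x)$ contain each $j$ independently with probability $1-e^{-x_j}$. Then $f(x)=\mathbb E F(R(x))$, as in the Poisson rounding of [22]. In particular, $f$ is at most the multilinear extension of $F$.

An *index* on $W\subseteq V$ lists, for a given client, the facilities of $W$ in decreasing order of benefit. Each facility listed counts as one *neighbor query*.

Keeping the top $t$ entries of each row does not work here. Take $m=n$, and let $n/2$ facilities form a group from which only one may be chosen. Give each client benefit 2 from $t$ members of this group, spread evenly, and benefit 1 from a facility outside it. Then $\mathrm{OPT}\ge n$, while the sparsified instance has optimum $4t$.

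## 3 Using Sparsified Benefit Matrices

### 3.1 Algorithm and Approximation Guarantee

We first need a substitute for the density $k/n$.

**Lemma 1.** *With $O(n\log n)$ linear optimizations one can find $u\in P$, with coordinates that are powers of two, such that $\sum_j x_j/u_j\le 4n$ for all $x\in P$.*

Since $u_j\ge1/(4n)$, the facilities split into $p=\lfloor\log_2 4n\rfloor+1$ classes
$$V_c=\{j:u_j=\mu_c\},\qquad \mu_c=2^{1-c}.$$
Write $V_{\le c}=V_1\cup\dots\cup V_c$. For a knapsack, one may think of the early classes as cheap and the late classes as expensive.

Let $\epsilon=1/q$ for an integer $q\ge12$. We use the following parameters, which we have not tried to optimize:
$$B=pq,\quad \lambda=\frac B\epsilon,\quad T=\lambda^2,\quad \delta=\frac{\epsilon}{16BT},\quad \eta=\frac{\epsilon}{2BT},\quad \Lambda=\frac{4p}{\epsilon^2},\quad N=\frac{4n\Lambda\ln(4n/\eta)}{\delta^2}.$$

---
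**Algorithm 1** Sparsify

1. Compute $u$ by Lemma 1.
2. Set $\tau\leftarrow4\sum_{c}\mu_cF(R_c)$, where $R_c=R(u/(\epsilon\mu_c))$. ▷ Estimate the scale
3. Draw $\Gamma=R(\epsilon^3u)$.
4. For each client $i$:
   - Set $\beta_i\leftarrow\max_{j\in\Gamma}C_{ij}$, or $0$ if $\Gamma$ is empty.
   - For each $r\in[T]$ and $c\in[p]$, draw an independent Poisson process of rate $N\mu_c/\tau$ on $[\beta_i,\infty)$.
   - For each point $\theta$ of that process, add $S(i,\theta)\cap V_{\le c}$ to the list $\mathcal L_{r,c}$ if it is nonempty.
5. Return the lists and $\tau$. Abort, with final answer $x=0$, if $\tau=0$ or once the stored sets have total size above $2TN/\epsilon^4$.

---

A sample for class $c$ records the earlier classes but not the later ones. This keeps the lists small. It also means that a facility cannot see its overlap with later classes, so the lists do not give the marginal gains that greedy needs.

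We therefore optimize differently. Take $q$ copies of the polytope. For $z=(z^1,\dots,z^q)\in P^q$, let $\bar z=\epsilon\sum_l z^l\in P$. Order the $B$ pairs $b=(c,l)$ lexicographically, and put
$$y_b(z)=\epsilon\,z^l(S\cap V_c),\qquad y_{<b}(z)=\sum_{b'<b}y_{b'}(z).$$
Both quantities depend on $S$ only through $S\cap V_{\le c}$.

---
**Algorithm 2** Optimize from the lists

1. Set $z_0\leftarrow0$.
2. For $r=1,\dots,T$, let $z_r\in P^q$ maximize, within a factor $1-\delta$, the concave function
$$\hat G_r(z)=\sum_{b=(c,l)}\frac{\tau}{N\mu_c}\sum_{S\in\mathcal L_{r,c}}\Big[\lambda\big(1-e^{-2y_b(z)}\big)+\big(1-e^{-y_b(z)}\big)\sum_{s=0}^{r-1}e^{-y_{<b}(z_s)}\Big].$$
3. Return $x=(1-\epsilon)\frac1T\sum_{r=1}^T\bar z_r+\epsilon u$.

---

**Theorem 2.** *For every benefit matrix and every packing polytope, Algorithm 1 stores sets of total size $n(\epsilon^{-1}\log n)^{O(1)}$. From its output alone, Algorithm 2 computes in polynomial time a point $x\in P$ with*
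$$\mathbb E f(x)\ge(1/2-6\epsilon)\,\mathrm{LP}.$$

The proof is in Appendix A. It has two main steps. Each fresh sample estimates one round's objective uniformly over the polytope. Then polylogarithmically many rounds suffice, although the polytope has dimension $n$.

Rounding needs no further access to $C$.

**Corollary 3.** *From the same output one can find in polynomial time a feasible set $A$ with $\mathbb EF(A)\ge(1/2-8\epsilon)\mathrm{OPT}$ under*

*(a) any matroid constraint, or*

*(b) any $d$ knapsack constraints in which each facility uses at most an $\epsilon^3/d$ fraction of each budget.*

Other constraints, such as matchings and matroid intersections, can be rounded with the monotone contention resolution schemes of [23], at the usual loss for those schemes.

### 3.2 Runtime

Algorithm 1 does not need the full matrix. It builds $2p+1$ indices, on $R_1,\dots,R_p$, on $\Gamma$, and on $V_1,\dots,V_p$. Computing $\tau$ and the $\beta_i$ takes $p+1$ queries per client.

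For client $i$ and class $c$, let $\theta_{i,c}$ be the lowest Poisson point of that client in any class $c'\ge c$. List $V_c$ until the benefit is at most $\theta_{i,c}$. Every facility listed before the stopping query belongs to a stored set. The total number of neighbor queries is therefore
$$O(m\log n)+n(\epsilon^{-1}\log n)^{O(1)}.$$

Algorithm 2 runs in polynomial time; we do not claim near-linear time for it. If the optimizer may return to the data, the usual ratio comes back.

**Theorem 4.** *Suppose that $(\epsilon^{-1}\log mn)^{O(1)}$ further indices and $n(\epsilon^{-1}\log mn)^{O(1)}$ further neighbor queries may be used during optimization. Then one can find in polynomial time a point $x\in P$ with $\mathbb Ef(x)\ge(1-1/e-O(\epsilon))\mathrm{LP}$.*

## 4 The Factor of a Half Is Optimal

A *one-pass algorithm* knows the constraint, reads the rows of $C$ in order, and then returns a feasible set. It has unlimited time and free random bits, and we count only the memory it carries between rows. Any rule that sparsifies, reweights or encodes each row separately is such an algorithm.

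**Theorem 5.** *For every $\epsilon>0$ there is $\gamma>0$ such that, for infinitely many $n$, there are $m=\Theta(n)$ and a knapsack constraint with the following property. Suppose a one-pass algorithm achieves $\mathbb EF(A)\ge(1/2+\epsilon)\mathrm{OPT}$ on every $m\times n$ matrix of zeros and ones with $\mathrm{OPT}\ge m/2$. Then it uses $\Omega_\epsilon(n^{1+\gamma})$ bits.*

*Each facility costs an $O_\epsilon(n^{-\gamma})$ fraction of the budget. The same bound holds for a partition matroid.*

Given $\tau$, Algorithm 1 treats each row separately. Its analysis needs only $U(u)\le\tau\le\Lambda\,\mathrm{LP}$, and $\tau=m$ satisfies this on all the instances of Theorem 5. So Corollary 3 and Theorem 5 match in the same model and on the same inputs. They also separate knapsack from cardinality constraints, where one pass and $\tilde O(n)$ bits give $1-\epsilon$ [10, 11].

The proof, in Appendix B, uses many levels of facility cost. The right choices among cheap facilities are determined by the columns of the best expensive facilities. The stream reveals which expensive facilities are best only after the relevant parts of their columns have passed.

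The hard matrices are not symmetric. We do not know whether a half is also the limit for symmetric matrices with $I=V$.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Start from $u=\mathbf 1/n\in P$. While some $x\in P$ has $\sum_jx_j/u_j>2n$, replace $u$ by $(1-\frac1{2n})u+\frac1{2n}x$. This multiplies $\prod_ju_j$ by at least
$$\Big(1-\frac1{2n}\Big)^n\Big(1+\frac1{2n}\sum_j\frac{x_j}{u_j}\Big)\ge\frac9{16}\cdot2.$$
The product starts at $n^{-n}$ and never exceeds 1, so there are $O(n\log n)$ steps. Finally, round each coordinate down to a power of two. ∎

### A.2 The scale and the set $\Gamma$

Call $\tau$ *valid* if $U(u)\le\tau\le\Lambda\,\mathrm{LP}$. Let
$$\Omega'=\{\omega:S\cap\Gamma=\emptyset\}=\{(i,\theta):\theta\ge\beta_i\}.$$
Let $f'$ and $U'$ be $f$ and $U$ with the integrals restricted to $\Omega'$. Fix $o\in P$ with $U(o)=\mathrm{LP}$. The complement of $\Omega'$ has measure $F(\Gamma)$, so
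$$U'(o)\ge\mathrm{LP}-F(\Gamma).\tag{1}$$

**Lemma 6.** *With probability at least $1-3\epsilon$, the scale $\tau$ is valid and Algorithm 1 does not abort.*

*Proof.* For nonempty $S$, let $c$ be the least index with $\mu_c\le u(S)$. Then $\mu_c\ge\frac12\min\{1,u(S)\}$, and $R_c$ misses $S$ with probability at most $e^{-1/\epsilon}\le\epsilon/2$. By Markov's inequality, with probability at least $1-\epsilon$ the missed sets account for at most half of $U(u)$. In that case $\tau\ge U(u)$.

Next, $\mathbb EF(R_c)\le U(u)/(\epsilon\mu_c)$, so $\mathbb E\tau\le4p\,\mathrm{LP}/\epsilon$. Hence $\tau\le\Lambda\,\mathrm{LP}$ with probability at least $1-\epsilon$.

Fix a valid $\tau$. A facility $j\in V_c$ is recorded only by processes of classes $c'\ge c$, whose rates sum to at most $2TNu_j/\tau$. The expected total size is thus at most
$$\frac{2TN}\tau\int_\Omega u(S)e^{-\epsilon^3u(S)}\le\frac{2TN}{\tau}\cdot\frac{U(u)}{\epsilon^3}\le\frac{2TN}{\epsilon^3}.$$
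So the algorithm aborts with probability at most $\epsilon$. ∎

**Lemma 7.** *There is a random variable $Y\ge0$, depending only on $\Gamma$, with $\mathbb EY\le\epsilon\,\mathrm{LP}$ and such that every $v\in P$ satisfies*
$$f((1-\epsilon)v+\epsilon u)\ge(1-\epsilon)\big(f'(v)+F(\Gamma)\big)-Y.$$

*Proof.* Let $Y$ be the measure of the $\omega\notin\Omega'$ with $u(S)<\epsilon^{-2}$. The set $\Gamma$ meets such an $S$ with probability at most $\epsilon^3u(S)\le\epsilon\min\{1,u(S)\}$. This bounds $\mathbb EY$.

For every other $\omega\notin\Omega'$, the integrand of $f$ is at least $1-e^{-1/\epsilon}\ge1-\epsilon$. On $\Omega'$ it is at least $(1-\epsilon)(1-e^{-v(S)})$, by concavity. ∎

### A.3 One sample is accurate over the whole polytope

Condition on $\Gamma$ and a valid $\tau$, and consider the processes without the abort rule. Let $\Pi_{r,c}\subseteq\Omega'$ be the Poisson points behind $\mathcal L_{r,c}$.

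**Lemma 8.** *Let $\phi:\Omega'\to[0,1]$ be independent of $\Pi_{r,c}$, and put*
$$g(x)=\int_{\Omega'}\phi\,\big(1-e^{-x(S\cap V_c)}\big),\qquad \hat g(x)=\frac\tau{N\mu_c}\sum_{\omega\in\Pi_{r,c}}\phi\,\big(1-e^{-x(S\cap V_c)}\big).$$
*With probability at least $1-\eta$, we have $|\hat g(x)-g(x)|\le2\delta\,\mathrm{LP}$ for all $x\in P$.*

*Proof.* For $A\subseteq V_c$, let $X_A$ be the sum of $\phi$ over the points whose set meets $A$, and let $M_A=\mathbb EX_A$. For $|s|\le1$ we have $e^{s\phi}-1\le(s+s^2)\phi$. The exponential formula for Poisson processes then gives $\mathbb Ee^{s(X_A-M_A)}\le e^{s^2M_A}$. Taking $s=\pm\delta$,
$$\Pr\big[|X_A-M_A|>\delta M_A+|A|\ln(4n/\eta)/\delta\big]\le2\big(\eta/(4n)\big)^{|A|}.$$
These probabilities sum to at most $\eta$ over nonempty $A$.

Suppose none of these events occurs. Average over $A=R(x)\cap V_c$ and multiply by $\tau/(N\mu_c)$ to get
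$$|\hat g(x)-g(x)|\le\delta g(x)+\frac{x(V_c)}{\mu_c}\cdot\frac{\tau\ln(4n/\eta)}{N\delta}.$$
Now use $g(x)\le\mathrm{LP}$, the bound $x(V_c)/\mu_c\le4n$ from Lemma 1, and the definition of $N$. ∎

Let $a_b(z)=1-e^{-y_b(z)}$, and define
$$H_s(z)=\sum_b\int_{\Omega'}e^{-y_{<b}(z_s)}a_b(z),\qquad D(z)=\sum_b\int_{\Omega'}\big(2a_b(z)-a_b(z)^2\big),$$
$$G_r=\lambda D+\sum_{s=0}^{r-1}H_s.$$
Since $2a_b-a_b^2=1-e^{-2y_b}$, the function $\hat G_r$ is the sampled version of $G_r$.

The function $G_r$ is a sum of $2B$ functions of the form in Lemma 8. Each is evaluated at $\epsilon z^l$ or $2\epsilon z^l$ and has a coefficient of at most $T$. Their weights $\phi$ depend only on earlier rounds. So with probability at least $1-2BT\eta=1-\epsilon$, every round has $|\hat G_r-G_r|\le\epsilon\,\mathrm{LP}/4$ on $P^q$.

Since $G_r\le2BT\,\mathrm{LP}$, the factor $1-\delta$ in Algorithm 2 loses at most another $\epsilon\,\mathrm{LP}/4$. Therefore
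$$G_r(z_r)\ge\max_{P^q}G_r-\epsilon\,\mathrm{LP}\qquad\text{for all }r.\tag{2}$$

### A.4 Few rounds suffice

**Lemma 9.** *If (2) holds, then $\frac2T\sum_{r=1}^Tf'(\bar z_r)\ge U'(o)-\frac92\epsilon\,\mathrm{LP}$.*

*Proof.* Telescoping over $b$ gives
$$H_r(z_r)=f'(\bar z_r).\tag{3}$$

Let $z^*=(o,\dots,o)$. Pointwise,
$$\sum_ba_b(z^*)\ge q\big(1-e^{-\epsilon o(S)}\big)\ge(1-\epsilon)\min\{1,o(S)\},$$
and $y_{<b}(z_r)\le\bar z_r(S)$. Hence
$$H_r(z^*)\ge(1-\epsilon)\int_{\Omega'}e^{-\bar z_r(S)}\min\{1,o(S)\}\ge(1-\epsilon)U'(o)-f'(\bar z_r).\tag{4}$$

It remains to compare $\sum_rH_r(z^*)$ with $\sum_rH_r(z_r)$. We work in the Hilbert space $L^2(\Omega')^B$. Let $\kappa_{r,b}=1-e^{-y_{<b}(z_r)}$. Then
$$H_r(z)=H_0(z)-\langle\kappa_r,a(z)\rangle,\qquad\|\kappa_r\|^2\le Bf'(\bar z_r)\le B\,\mathrm{LP}.$$
So the part of $H_r$ that changes between rounds has small norm, however large $\Omega'$ and $P$ are.

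Fix $z\in P^q$, and let $\Delta=\|a(z)-a(z_r)\|$ and $z'=(z+z_r)/2$. By concavity, $a(z')\ge(a(z)+a(z_r))/2$ pointwise. Each integrand of $G_r$ has the form $\lambda(2a-a^2)+\Phi a$ with $\Phi\ge0$, which is increasing for $a\in[0,1]$. Hence
$$G_r(z')\ge\tfrac12\big(G_r(z)+G_r(z_r)\big)+\lambda\Delta^2/4.$$
Applying (2) to $z'$ gives
$$G_r(z)\le G_r(z_r)+2\epsilon\,\mathrm{LP}-\lambda\Delta^2/2.$$

Put $\Psi_r=\lambda D+\sum_{s=1}^rH_s$. For $r\ge1$ this equals $G_r-\langle\kappa_r,a(\cdot)\rangle$. By Cauchy–Schwarz,
$$\Psi_r(z)-\Psi_r(z_r)\le2\epsilon\,\mathrm{LP}+\|\kappa_r\|\Delta-\frac{\lambda\Delta^2}2\le2\epsilon\,\mathrm{LP}+\frac{B\,\mathrm{LP}}{2\lambda}=\frac52\epsilon\,\mathrm{LP}.$$
Thus $\max\Psi_r\le\max\Psi_{r-1}+H_r(z_r)+\frac52\epsilon\,\mathrm{LP}$. Also, $\max\Psi_0\le\lambda B\,\mathrm{LP}=\epsilon T\,\mathrm{LP}$. Summing over $r$,
$$\sum_{r=1}^TH_r(z^*)\le\max\Psi_T\le\sum_{r=1}^TH_r(z_r)+\tfrac72\epsilon T\,\mathrm{LP}.$$
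Substituting (3) and (4) proves the lemma. ∎

### A.5 Proof of Theorem 2

The abort rule enforces the size bound. With probability at least $1-4\epsilon$, both the event of Lemma 6 and inequality (2) hold.

In that case let $v=\frac1T\sum_r\bar z_r$. Concavity of $f'$, Lemma 9 and (1) give
$$f'(v)+F(\Gamma)\ge\big(\tfrac12-\tfrac94\epsilon\big)\mathrm{LP}.$$
Lemma 7 then gives $f(x)\ge(\frac12-3\epsilon)\mathrm{LP}-Y$. Taking expectations,
$$\mathbb Ef(x)\ge(1-4\epsilon)\big(\tfrac12-3\epsilon\big)\mathrm{LP}-\epsilon\,\mathrm{LP}\ge\big(\tfrac12-6\epsilon\big)\mathrm{LP}.$$

For the runtime, $\hat G_r$ is a sum of terms $w(1-e^{-\alpha z^l(S')})$ with $S'\ne\emptyset$ and $\alpha\in\{\epsilon,2\epsilon\}$. Let $W$ be their total weight. The second derivative of $\hat G_r$ along any chord of $P^q$ has magnitude at most $n^2W$. Its value at $z^1=\dots=z^q=\mathbf 1/n$ is at least $\epsilon W/(2n)$. The Frank–Wolfe method has error $O(n^2W/k)$ after $k$ steps [24]. So $O(n^3/(\epsilon\delta))$ linear optimizations over $P^q$ suffice in each round. ∎

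### A.6 Proof of Corollary 3

(a) Discard loops and let $P$ be the matroid polytope. Randomized pipage rounding [5] turns $x\in P$ into an independent set without consulting the objective. For every monotone submodular function, the expected value of that set is at least the multilinear extension at $x$. For $F$, this is at least $f(x)$.

(b) Normalize the budgets to 1 and let $P$ be the natural relaxation. Draw $A=R((1-\epsilon)x)$. Return $A$ if it is feasible and $\emptyset$ otherwise.

Fix a client and order the facilities by decreasing benefit to it. Condition on $j$ being the first member of $A$ in this order. In each knapsack, the load of the other members has mean at most $1-\epsilon$ and variance at most $\epsilon^3/d$. By Chebyshev's inequality, some knapsack overflows with probability at most $\epsilon^3/(\epsilon-\epsilon^3)^2\le2\epsilon$.

Summing over clients and over $j$, the expected value returned is at least $(1-2\epsilon)f((1-\epsilon)x)\ge(1-3\epsilon)f(x)$. ∎

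### A.7 Proof of Theorem 4

Run Algorithm 1, storing $(i,\theta)$ with each set. Then run continuous greedy [5] for $T'=p/\epsilon^2\le T$ rounds, starting from $x_0=0$. In round $r$, let $\phi=e^{-x_{r-1}(S)}$ and
$$J(z)=\sum_c\int_{\Omega'}\phi\,\big(1-e^{-\epsilon z(S\cap V_c)}\big),\qquad z\in P.$$

Build indices on $O(\delta^{-2}\log(mn/\eta))$ independent copies of $R(x_{r-1})$. Let $\hat\phi(\omega)$ be the fraction of these sets that miss $S(\omega)$. For a stored point, this takes one query per index.

There are at most $mn+1$ distinct sets $S$. By Hoeffding's inequality, $|\hat\phi-\phi|\le\delta$ everywhere with probability at least $1-\eta$. Lemma 8, applied to $\hat\phi$, then estimates $J$ uniformly within $3p\delta\,\mathrm{LP}$. So we can find $z\in P$ with
$$J(z)\ge J(o)-\epsilon^2\mathrm{LP}\ge\epsilon\big(U'(o)-2\epsilon\,\mathrm{LP}-f'(x_{r-1})\big).$$

Set $x_r=x_{r-1}+z/T'$. The quantity $a=\sum_c(1-e^{-\epsilon z(S\cap V_c)})$ is at most $\min\{p,\epsilon z(S)\}$. Therefore
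$$1-e^{-z(S)/T'}\ge1-e^{-a/(\epsilon T')}\ge\frac{(1-\epsilon)a}{\epsilon T'}.$$
Multiplying by $\phi$ and integrating,
$$f'(x_r)-f'(x_{r-1})\ge\frac{1-\epsilon}{T'}\big(U'(o)-2\epsilon\,\mathrm{LP}-f'(x_{r-1})\big).$$
Hence $x_{T'}\in P$ satisfies $f'(x_{T'})\ge(1-e^{-(1-\epsilon)})(U'(o)-2\epsilon\,\mathrm{LP})$.

Return $(1-\epsilon)x_{T'}+\epsilon u$ and apply (1) and Lemma 7. The failure probabilities sum to $O(\epsilon)$. ∎

## Appendix B: Proof of Theorem 5

Notation in this appendix is independent of Appendix A. Assume $\epsilon\le1/2$, and fix the constants
$$h=\lceil4/\epsilon\rceil,\qquad H=h+1,\qquad K=\lceil24H^2/\epsilon\rceil.$$

### B.1 The gadget

Let $\mathcal Z$ be the finite probability space of independent uniform coordinates $\zeta_{c,\ell}\in[H-c+1]$, for $c\in[h]$ and $\ell\in[K]$. Let $E_{c,\ell}=\{\zeta_{c,\ell}=1\}$, which has probability $\pi_c=1/(H-c+1)$. Define
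$$D(\ell_1,\dots,\ell_c)=E_{c,\ell_c}\setminus\bigcup_{c'<c}E_{c',\ell_{c'}}.$$

Let $\rho_c=\prod_{c'\le c}(1-\pi_{c'})=(H-c)/H$ and $\lambda_c=-\ln(1-\pi_c)$. Set the prices
$$w_c=\frac{\lambda_c}H\sum_{c'=c}^h\rho_{c'},\qquad w=\sum_{c=1}^hw_c.$$
We have $\frac1{H-c+1}\le\lambda_c\le\frac1{H-c}$ and $\sum_{c'\ge c}\rho_{c'}=\frac{(H-c)(H-c+1)}{2H}$. It follows that
$$w_c\ge\frac1{2H^2},\qquad w\le\frac12.\tag{5}$$

Fix *true labels* $\sigma_1,\dots,\sigma_h$. The sets $O_c=D(\sigma_1,\dots,\sigma_c)$ are disjoint, and each has measure $1/H$. A *level-$c$ decoy* is a set $D(\sigma_1,\dots,\sigma_{c-1},\ell)$ with $\ell\ne\sigma_c$.

**Lemma 10.** *A union of at most $\nu_c$ decoys from each level $c$ has measure at most*
$$\frac{h+2}{2H}+\sum_cw_c(\nu_c-1).$$

*Proof.* Decoys of level above $c$ miss $O_c$. The event $O_c$ depends only on coordinates with true labels, while each decoy requires a coordinate with a false label to equal 1. So the uncovered measure is at least
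$$\frac1H\sum_c\prod_{c'\le c}(1-\pi_{c'})^{\nu_{c'}}\ \ge\ \frac1H\sum_c\rho_c\Big(1-\sum_{c'\le c}\lambda_{c'}(\nu_{c'}-1)\Big)=\frac h{2H}-\sum_cw_c(\nu_c-1),$$
where we used $e^{-y}\ge1-y$. ∎

### B.2 The stream

**Windows and digits.** Time runs over $t=0,\dots,K^{h-1}-1$. The *level-$c$ windows* partition time into consecutive intervals of length $K^{c-1}$. For a large integer $M$, define
$$s_1=1,\qquad Q_c=Ms_c,\qquad s_{c+1}=(s_cQ_c)^K,\qquad k_c=Ms_h/s_c.$$
These are all powers of $M$. For a constant $d$ depending only on $\epsilon$, we have $k_cs_c=M^d$ and $k_cQ_c=M^{d+1}$ for every $c$.

Each level-$c$ window $J$ gets an independent uniform *digit* $a_J\in[Q_c]$. The number of ways to assign digits to all windows strictly inside $J$ is $s_c$.

**Clients.** A *cell* is a pair $(t,v)$ with $v\in\mathbb Z_{k_1}$. There are $G=K^{h-1}M^d$ cells. Each holds a copy of $\mathcal Z$, whose points are clients. Rows arrive in order of $t$, and we measure value in units of $|\mathcal Z|$ clients.

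A *level-$c$ block* $X$ consists of the cells with $t$ in a given level-$c$ window and $v$ in a given residue class modulo $k_c$. It gets an independent uniformly random table $\Lambda_X:[Q_c]\to[K]$. Its true label is $\sigma_X=\Lambda_X(a_J)$, where $J$ is its window.

**Facilities.** A level-$c$ facility is a triple $(X,\ell,g)$. Here $X$ is a level-$c$ block with window $J$, $\ell\in[K]$ is a label, and $g$ guesses a digit $g_{J'}$ for every window $J'\subsetneq J$. The facility costs $w_c|X|$, and the budget is $wG$.

The facility is *alive* at time $t$ if its guesses are correct for all windows that ended before $t$. Suppose it is alive in a cell of $X$. Let that cell lie in the blocks $X_1,\dots,X_h$, with windows $J_1,\dots,J_h$. Then the facility gives benefit 1 to the clients
$$D\big(\Lambda_{X_1}(g_{J_1}),\dots,\Lambda_{X_{c-1}}(g_{J_{c-1}}),\ell\big)$$
of that cell. All other benefits are 0.

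The constraint does not depend on the random choices. Both $n$ and $m$ are $\Theta(M^d)$. Since $|X|\le G/k_c\le G/M$, each facility costs at most a $1/M$ fraction of the budget.

For every block $X$, choose the facility with label $\sigma_X$ and all guesses correct. This costs exactly $wG$ and covers $O_1\cup\dots\cup O_h$ in every cell. Hence
$$\mathrm{OPT}\ge Gh/H,\tag{6}$$
which is at least half of all clients.

### B.3 True labels cannot be remembered

Let an algorithm with $W$ bits of memory output $A$. For a level-$c$ window $J$, let $A_J$ be the set of chosen facilities whose window is $J$. Let $Y_J$ count the blocks $X$ with window $J$ for which $A$ contains a facility $(X,\sigma_X,g)$.

**Lemma 11.** $\mathbb EY_J\le W/Q_c+2\,\mathbb E|A_J|/K$.

*Proof.* For $a\in[Q_c]$, let $\Lambda(a)\in[K]^{k_c}$ list the values $\Lambda_X(a)$ over the blocks with window $J$. Let $\sigma=\Lambda(a_J)$. Let $Z$ consist of the algorithm's random bits and the digits and tables of all other windows. Let $\Sigma$ be the memory state at the end of $J$.

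Rows up to the end of $J$ do not depend on $a_J$, so $a_J$ is independent of $(\Lambda,\Sigma,Z)$. Later rows do not depend on $\Lambda$, so $A$ is a function of $(\Sigma,a_J,Z)$. The vectors $\Lambda(a)$ are independent and uniform given $Z$. Measuring information in bits,
$$I(\sigma;A)\le I(\sigma;\Sigma\mid a_J,Z)=\frac1{Q_c}\sum_aI(\Lambda(a);\Sigma\mid Z)\le\frac{I(\Lambda;\Sigma\mid Z)}{Q_c}\le\frac W{Q_c}.$$

For fixed $A$ and a uniform $\sigma$, independence across blocks gives $\mathbb E\,2^{Y_J}\le e^{|A_J|/K}\le2^{2|A_J|/K}$. Now apply the variational inequality
$$\mathbb E_\nu Y\le \mathrm{KL}(\nu\,\|\,\mathrm{unif})+\log_2\mathbb E_{\mathrm{unif}}2^Y$$
with $\nu$ the law of $\sigma$ given $A$. Averaging over $A$ turns the divergence term into $I(\sigma;A)$ and proves the lemma. ∎

### B.4 The value of the output

Since $A$ is feasible, (5) gives
$$\sum_{(X,\ell,g)\in A}|X|\le H^2G.\tag{7}$$
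Call a cell *spoiled* if some chosen facility $(X,\ell,g)$ whose block contains the cell satisfies one of the following:

1. It is alive in the cell, but has a wrong guess for a window containing the cell's time.
2. It has $\ell=\sigma_X$.

Consider a level-$c$ facility with some wrong guess. Take the first level-$(c-1)$ window that contains or equals a wrongly guessed window. Before this window, all the relevant guesses are correct. After it, the facility is not alive. So the facility spoils at most $|X|/K$ cells in the first way. By (7), there are at most $H^2G/K$ such cells in total.

At level $c$ there are $K^{h-c}$ windows, and each block has $K^{c-1}M^d/k_c$ cells. By Lemma 11 and (7), the expected number of cells spoiled in the second way is at most
$$\sum_{c=1}^h\frac{GW}{k_cQ_c}+\frac{2H^2G}K=\frac{hGW}{M^{d+1}}+\frac{2H^2G}K.$$

For a given cell, let $\nu_c$ count the chosen level-$c$ facilities whose blocks contain it. If the cell is not spoiled, each of these facilities covers either a decoy or nothing, so Lemma 10 bounds the cell's value. If the cell is spoiled, its value exceeds that bound by at most 1, because the bound is nonnegative by (5).

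Summed over all cells, $\sum_cw_c(\nu_c-1)$ equals the cost of $A$ minus the budget, which is at most zero. Therefore
$$\mathbb EF(A)\le G\Big(\frac{h+2}{2H}+\frac{3H^2}K+\frac{hW}{M^{d+1}}\Big)\le\frac{Gh}H\Big(\frac12+\frac\epsilon2+\frac{2hW}{M^{d+1}}\Big).$$
By (6), ratio $1/2+\epsilon$ requires $W\ge\epsilon M^{d+1}/(4h)=\Omega_\epsilon(n^{1+1/d})$. Take $\gamma=1/d$.

Finally, consider the partition matroid that allows one facility per block. Its independent sets respect the budget and include the solution behind (6). So the same bound applies. ∎
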